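# Identification of Typical Mixtures of Product Distributions from a Near-Optimal Number of Observables

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how many binary observables are needed to identify a *typical* mixture of $k$ product distributions efficiently. Methods based on Hadamard extensions or on Kruskal's theorem need about $2\lg k$. Counting parameters gives a lower bound of $\lg k+\lg\lg k$. In between, only uniqueness from exact statistics was known.

We show that the counting bound is essentially the truth. If the conditional expectations are random, then for every fixed $\alpha>0$, $(1+\alpha)\lg k$ observables suffice for identification with polynomial sample complexity and runtime. With $\lg k+\lg\lg k+\lg\lg\lg k+O(1)$ observables the sample complexity is still polynomial, and the runtime is $k^{O(\log\log k)}$.

The proof has two main parts: (a) a condition number bound for the Hadamard extension together with its first derivatives, valid when these fill a constant fraction of the ambient space, and (b) a tractable convex body that contains a dual certificate for the true model.

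## 1. Introduction

### 1.1. The problem and our results

A latent variable $U\in[k]$ is drawn with unknown probabilities $p_j\ge p_{\min}$. Conditional on $U=j$, bits $X_1,\dots,X_n$ are drawn independently with unknown means $\mathbf m_{ij}$. The identification problem is to recover $p$ and $\mathbf m$, to additive error $\varepsilon$, from samples of the bits.

Gordon, Jahn, Mazaheri, Rabani and Schulman [13] solve this problem with $(1/\zeta)^{O(k)}$ samples when $2k-1$ observables are $\zeta$-separated, and they prove that exponentially many samples are needed in the worst case. They also observe that for a model in general position their algorithm needs only $2\lg k+1$ observables, that no algorithm can manage with fewer than $\lg k$, and that typical models may therefore be much cheaper than worst-case ones.

We ask whether the factor of two between these bounds is the price of efficiency. Their algorithm needs two disjoint sets of observables, each with a Hadamard extension of rank $k$. We show that the observables needed for just one such set are nearly enough.

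Let the entries of $\mathbf m$ be independent and uniform on $[0,1]$. With probability at least $1-1/k$, the following hold for all mixing weights simultaneously.

1. If $n\ge(1+\alpha)\lg k$ for a fixed $\alpha\in(0,\frac12]$, the model can be identified from $(k/p_{\min})^{O(1)}\varepsilon^{-2}\log n$ samples. The runtime after sampling is $n\cdot k^{O(\log(1/\alpha))}$, up to logarithmic factors.
2. If $n\ge\lg k+\lg\lg k+\lg\lg\lg k+O(1)$, the same number of samples suffices, with runtime $n\cdot k^{O(\log\log k)}$.

For $n<\lg k+\lg\lg k$, identification is impossible even from exact statistics. So the second statement is sharp in its first two terms. Equivalently, $n$ bits can resolve $c\,2^n/(n\log n)$ latent classes, against a limit of $2^n/(n+1)$.

The uniform distribution can be replaced by any known distribution without atoms. The columns may also be dependent and have unknown laws, subject to a density bound (Theorem 6).

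### 1.2. Related work and motivation

In latent class analysis the observables are often a short list of tests or survey items, and adding subjects is easier than adding items. Halving the required number of items squares the number of classes that can be handled.

Allman, Matias and Rhodes [1] deduced from Kruskal's theorem that $2\lceil\lg k\rceil+1$ bits identify a generic model. Sivan [18] recently made Kruskal's condition, and its generalization by Lovitz and Petrov, algorithmic. However the bits are grouped, those conditions require $n\ge(2-o(1))\lg k$.

Uniqueness alone is well understood. Building on [7, 9], Casarotti and Mella [8] proved that a generic binary tensor of order $n\ge5$ and rank $k\le\lfloor 2^n/(n+1)\rfloor-1$ has a unique decomposition. This gives neither a bound on sensitivity to noise nor an efficient algorithm. We know of no earlier polynomial bound, even on the sample complexity, for $n\le(2-\alpha)\lg k$.

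The closest work in method is on decomposition by tensor nuclear norm. For random $N\times N\times N$ tensors, Li, Prater, Shen and Tang [17] construct dual certificates up to rank about $N^{17/16}$. Kivva and Potechin [16] reach rank about $N^{3/2}$, with an efficient algorithm.

### 1.3. Our methods

We view the statistics as a positive combination of unit rank-1 tensors. We then seek a linear functional that equals $1$ on these tensors and is at most $1$ on all other unit rank-1 tensors.

Several ingredients are borrowed.

- The functional is a least-norm interpolant, as in [5, 17], and we control it using random signs, as in [19].
- We obtain random signs by hiding the true components among fictitious ones. This combines the sign derandomization of [6] with the coupling of [15].
- The initial change of coordinates is the radial isotropic position of [10, 22].

Two steps are new. First, a martingale argument shows that the projection onto the span of many random tangent spaces looks like a multiple of the identity from every distant rank-1 tensor. This avoids the factor $\log(2^n)\approx n$ that matrix concentration would lose.

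Second, we add convex constraints that the certificate satisfies and that make a coarse grid sufficient for optimization. They involve the low-degree part of a tensor around a rank-1 base point. Such truncations are used for a related purpose in [2].

### 1.4. Comparison with tensors of fixed order

The statistics form a tensor with $D=2^n$ entries, and we decompose it in polynomial time up to rank $D^{1-\alpha}$. For random tensors of fixed order and growing side length, polynomial-time algorithms stop at rank about $\sqrt D$ (see [3] for the smoothed setting), and there is evidence that they must [23]. A recent algorithm [24] passes this threshold by a power of $D$, in time exponential in a power of $D$.

Our case differs because a binary rank-1 tensor has only $\lg D$ parameters, so a grid of constant mesh has polynomial size. This alone does not give an algorithm. A rank-1 tensor can have correlation $D^{-\Omega(1)}$ with every point of such a grid, and a list of candidate components does not say which $k$ of them to take.

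### 1.5. Organization

Section 2 fixes notation, and Section 3 gives the algorithm and the main theorem. The condition number bound is proved in Section 4 and applied in Section 5. Section 6 records the lower bound, and Section 7 lists what remains open.

## 2. Results and preliminaries

### 2.1. The $k$-MixProd problem for random models

Throughout, $D=2^n$, $d=n+1$ and $\lg=\log_2$. The norm $\|\cdot\|$ is the Euclidean or operator norm.

The *Hadamard extension* $\mathbb H(\mathbf m)$ is the $D\times k$ matrix with entries $\prod_{i\in S}\mathbf m_{ij}$, for $S\subseteq[n]$ and $j\in[k]$. The statistics of a model are $\gamma(p,\mathbf m)=\mathbb H(\mathbf m)p$, whose $S$-entry is $\mathbb E\prod_{i\in S}X_i$. As in [13], $d_{\rm stat}$ is the $L_\infty$ distance between statistics, and $d_{\rm model}$ is the $L_\infty$ distance between parameters, minimized over relabelings of $[k]$.

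Fix a probability measure $\nu$ on $[0,1]$ without atoms. All constants, explicit or implied, may depend on $\nu$, and $n$ is assumed large in terms of $\nu$. Runtime counts arithmetic operations and evaluations of elementary functions.

**Definition 1.** A random matrix $\mathbf m\in[0,1]^{n\times k}$ is *$B$-smooth* if each column, conditional on the preceding columns, has density at most $B$ with respect to $\nu^{\otimes n}$.

A matrix of independent samples from $\nu$ is $1$-smooth.

### 2.2. Normalized Hadamard extensions

**Lemma 2.** *There are $a\in\mathbb R$ and $b>0$ such that, for $x\sim\nu$, the angle $\vartheta=\arctan\frac{x-a}{b}$ satisfies $\mathbb E\cos2\vartheta=\mathbb E\sin2\vartheta=0$.*

*Proof.* Let $L(a,b)=\mathbb E\ln\big(b+(x-a)^2/b\big)$. Then $L\ge\ln b$ and $L\ge\mathbb E\ln(2|x-a|)$. Choose $t\le1$ so that every interval of length $2t$ has $\nu$-mass at most $1/4$. For $b\le t$ we have $L\ge2\ln t-\frac12\ln b$.

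Hence $L$ attains its minimum on the half-plane $b>0$. At the minimum, both $b\,\partial_aL=-\mathbb E\sin2\vartheta$ and $b\,\partial_bL=\mathbb E\cos2\vartheta$ vanish. ∎

For uniform $\nu$, $a=1/2$ and $b\approx0.2145$.

Put $\theta_{ij}=\arctan\frac{\mathbf m_{ij}-a}{b}$. Column $j$ becomes a point $\theta_j$ of the box
$$\Omega=\big[\arctan\tfrac{-a}{b},\ \arctan\tfrac{1-a}{b}\big]^n\subset(-\tfrac\pi2,\tfrac\pi2)^n .$$
For $\theta\in\mathbb R^n$ define the unit vector $u(\theta)=\bigotimes_{i}(\cos\theta_i,\sin\theta_i)\in\mathbb R^D$. The vectors $u(\theta_j)$ are the normalized columns of $\mathbb H\big(\frac{\mathbf m-a}{b}\big)$, and
$$T:=\mathbb H\Big(\frac{\mathbf m-a}{b}\Big)p=\sum_{j=1}^kw_j\,u(\theta_j),\qquad w_j=\frac{p_j}{\prod_i\cos\theta_{ij}}.\tag{1}$$
Here $w_j\ge p_{\min}$ and $\sum_jw_j\le D^{O(1)}$. The tensor $T$ is observable:
$$T_S=b^{-|S|}\sum_{S'\subseteq S}(-a)^{|S\setminus S'|}\,\gamma(p,\mathbf m)(S').\tag{2}$$

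### 2.3. Tangent frames

Let $u_S(\theta)=u(\theta+\frac\pi2\mathbf 1_S)$. For each $\theta$, these $D$ vectors form an orthonormal basis. Since $\partial_iu=u_{\{i\}}$, every partial derivative of $u$ of order $t$ at $\theta$ equals $u(\theta')$ for some $\theta'$ with $\|\theta'-\theta\|\le t\pi/2$. Also, $u$ is $1$-Lipschitz.

For a unit vector $z\in\mathbb R^n$,
$$\partial_z^2u=-u+2\sum_{i<i'}z_iz_{i'}u_{\{i,i'\}},\qquad\text{so}\qquad\|\partial_z^2u\|\le\sqrt3,\quad\|\partial_z^2u+4u\|\le\sqrt{11}.\tag{3}$$

The *tangent frame* at $\theta$ is the $D\times d$ matrix $A(\theta)=[u,u_{\{1\}},\dots,u_{\{n\}}]$, which has orthonormal columns. Vectors in its range are *tangent vectors at $\theta$*. For $Q\in\mathbb R^D$ we write $f_Q(\theta)=\langle Q,u(\theta)\rangle$.

Shifting one coordinate by $\pi$ negates $u$, so we use the distance $\operatorname{dist}(\theta,\phi)=\min_{v\in\pi\mathbb Z^n}\|\theta-\phi-v\|$. Since $\cos x\le e^{-x^2/2}$ on $[-\frac\pi2,\frac\pi2]$,
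$$|\langle u(\theta),u(\phi)\rangle|\le e^{-\operatorname{dist}(\theta,\phi)^2/2}.\tag{4}$$

### 2.4. Random points

A *random point* is a vector of $n$ independent copies of $\vartheta$. Put $\beta_q=\max_x\mathbb E|\cos(\vartheta-x)|^q$.

**Lemma 3.**

(a) *For a random point $\theta$, any $S$, any $v\in\mathbb R^D$ and any $q\ge2$,*
$$\mathbb E\,u_S(\theta)u_S(\theta)^{\mathsf T}=I/D,\qquad\mathbb E|\langle v,u_S(\theta)\rangle|^q\le\beta_q^n\|v\|^q .$$

(b) *$\beta_4<1/2$, and $\beta_q\to0$ as $q\to\infty$.*

(c) *There is a constant $\delta>0$ such that, with $R=\sqrt{\delta n}$, any $K\le D$ independent random points have pairwise distances at least $10R$ with probability at least $1-D^{-10}$.*

*Proof.* (a) By Lemma 2, each factor of $u_S(\theta)$ has second moment matrix $I/2$. This gives the identity.

For the inequality, split $v$ into halves $v_0,v_1$ along the last coordinate. Let $g_0,g_1$ be their inner products with the product of the first $n-1$ factors. Averaging over the last angle gives at most $\beta_q(g_0^2+g_1^2)^{q/2}$. By induction and the triangle inequality in $L^{q/2}$, we have $\mathbb E(g_0^2+g_1^2)^{q/2}\le\beta_q^{n-1}\|v\|^q$.

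(b) Since $\vartheta$ has no atoms, $\mathbb E\cos^4(\vartheta-x)<\mathbb E\cos^2(\vartheta-x)=1/2$ for each $x$, and $\mathbb E|\cos(\vartheta-x)|^q$ decreases to $0$. Apply compactness and Dini's theorem.

(c) Again by Dini's theorem, there is a $t$ with $\max_x\mathbb Ee^{-t\operatorname{dist}(\vartheta,x)^2}\le2^{-13}$. Take $\delta=(\ln2)/(100t)$. By Markov's inequality, a given pair is closer than $10R$ with probability at most $e^{100t\delta n}2^{-13n}=D^{-12}$. ∎

By (4), $\|A(\theta)^{\mathsf T}A(\phi)\|\le d\,e^{-(R-\pi)^2/2}$ when $\operatorname{dist}(\theta,\phi)\ge R$. So we can fix $\eta=e^{-c_0n}$, with $c_0>0$ small, such that
$$\|A(\theta)^{\mathsf T}A(\phi)\|\le\eta\ \text{ whenever }\operatorname{dist}(\theta,\phi)\ge R,\qquad\text{and}\qquad d^2\beta_4^n\le\eta^4/D.\tag{5}$$

We use two standard inequalities.

**Lemma 4.**

(a) (Freedman [11].) *Suppose a martingale starts at $0$, has increments bounded by $L$, and has conditional variances summing to at most $V$. It ever reaches absolute value $x$ with probability at most $2\exp(-x^2/(2V+2Lx))$.*

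(b) (Matrix Chernoff bound [21].) *Let $Y_l$ be independent positive semidefinite matrices of dimension at most $D$, with $\|Y_l\|\le L$. With probability at least $1-D^{-11}$,*
$$\Big\|\sum Y_l\Big\|\le6\Big\|\sum\mathbb EY_l\Big\|+12nL .$$

Part (b) follows from the usual form, $\Pr(\|\sum Y_l\|\ge x)\le D\,(e\|\sum\mathbb EY_l\|/x)^{x/L}$.

## 3. The algorithm

### 3.1. Reducing $k$-MixProd to convex optimization

Suppose some $Q^*$ has $f_{Q^*}\le1$ everywhere and $f_{Q^*}(\theta_j)=1$ for all $j$. By (1), $Q^*$ maximizes $\langle Q,T\rangle$ subject to $f_Q\le1$. Every other maximizer must also equal $1$ at each $\theta_j$. So the components are among the peaks of any maximizer.

This remains true on any smaller convex set that contains $Q^*$. We choose one on which the peaks are easy to find.

Define the *slack* $s=n-\lg(Bk)$, and put $\kappa=n^{-20}$. We distinguish two cases.

- **Large slack**, $s\ge n^{2/3}$. Let $r=\lfloor c_1s^2/n\rfloor$ for a small constant $c_1$, and let $h=\pi/(2\lceil10n/r\rceil)$. Let $P_\phi$ be the orthogonal projection onto the span of $\{u_S(\phi):|S|\le r\}$.
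- **Small slack**, $s<n^{2/3}$. Let $h=\pi/(2n^4)$.

In both cases the grid $\Gamma=h\mathbb Z^n\cap[-\pi,\pi]^n$ has $(2n/s)^{O(n)}$ points.

**Definition 5.** $\mathcal K_0$ is the set of $Q\in\mathbb R^D$ such that, for every $\phi\in\Gamma$, we have $f_Q(\phi)\le1$ and
$$\begin{cases}\|P_\phi Q\|\le1+\kappa&\text{(large slack),}\\[2pt] \nabla^2f_Q(\phi)+4f_Q(\phi)I\preceq\frac72I&\text{(small slack).}\end{cases}\tag{6}$$
Further, $\mathcal K=\{Q\in\mathcal K_0: f_Q\le1\text{ on }\mathbb R^n\}$.

Both sets are convex, and by (3) they contain the unit ball. Modulo $2\pi$, the grid is invariant under shifting a coordinate by $\pi/2$. Hence every $Q\in\mathcal K_0$ satisfies
$$|\langle Q,u_S(\phi)\rangle|\le1\quad(\phi\in\Gamma,\ S\subseteq[n]),\qquad\text{and so}\qquad\|Q\|\le\sqrt D.\tag{7}$$

**Algorithm 1.** The input consists of approximate statistics $\tilde g$ and the numbers $k,B,p_{\min},\varepsilon$. Put $\rho=(p_{\min}/D)^{C_2}$ for a large constant $C_2$.

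1. Compute $\tilde T$ by substituting $\tilde g$ into (2).
2. Find $\hat Q\in\mathcal K$ that maximizes $\langle Q,\tilde T\rangle$ over $\mathcal K$ to within $\rho^8$.
3. Compute a list $\mathcal L$ of the peaks of $f_{\hat Q}$, with accuracy $\rho^8$. Replace each point by the nearest point of $\Omega$.
4. Minimize $\sum_{\psi\in\mathcal L}c_\psi$ subject to $c\ge0$ and $\|\sum_\psi c_\psi u(\psi)-\tilde T\|_\infty\le\rho^3$.
5. Call $\psi\in\mathcal L$ *heavy* if the $c$-mass within Euclidean distance $2\rho$ of it is at least $p_{\min}/2$. Choose a maximal set of heavy points at mutual distances greater than $1$. Give each the $c$-mass within distance $1$ of it. Call the resulting vector of weights and points $x_0$.
6. Let $F\big((w_j,\theta_j)_j\big)=\sum_jw_ju(\theta_j)$, and let $J_0^+$ be the pseudoinverse of its Jacobian at $x_0$. Starting from $x_0$, perform $\lceil\lg(1/\varepsilon)\rceil$ iterations of $x\gets x-J_0^+(F(x)-\tilde T)$.
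7. Output $\tilde{\mathbf m}_{ij}=a+b\tan\theta_{ij}$, clipped to $[0,1]$, and $\tilde p_j=w_j\prod_i\cos\theta_{ij}$, normalized to sum to $1$.

**Theorem 6.** *There is a constant $C=C(\nu)$ with the following property. Let $2\le n\le k$ and $B\ge1$ satisfy*
$$2^s=\frac{2^n}{Bk}\ \ge\ C\,n\lg n,$$
*and let $\mathbf m$ be $B$-smooth. With probability at least $1-2^{-n}$, the following holds simultaneously for all $p_{\min}>0$, all $p$ with $\min_jp_j\ge p_{\min}$, and all $\varepsilon\in(0,1)$. Given any $\tilde g$ with*
$$d_{\rm stat}\big(\tilde g,\gamma(p,\mathbf m)\big)\le\varepsilon\,(p_{\min}/2^n)^C,$$
*Algorithm 1 returns a model within $\varepsilon$ of $(p,\mathbf m)$ in $d_{\rm model}$. Its runtime is $(2n/s)^{Cn}\log^C\frac{4}{\varepsilon p_{\min}}$.*

For large $C$ the hypothesis forces $n$ to be large, as we assumed above.

**Corollary 7.** *Let $k$ be sufficiently large, and let $n_0$ be either*

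(a) *$\lceil(1+\alpha)\lg k\rceil$, for a fixed $\alpha\in(0,\frac12]$, or*

(b) *$\lceil\lg k+\lg\lg k+\lg\lg\lg k+C'\rceil$, for a suitable constant $C'$.*

*Let $n\ge n_0$. Suppose the first $n_0$ rows of $\mathbf m$ have independent entries with law $\nu$, while the other rows are arbitrary. With probability at least $1-1/k$, the matrix $\mathbf m$ has the following property. For every $p$ with $\min_jp_j\ge p_{\min}$,*
$$(k/p_{\min})^{O(1)}\,\varepsilon^{-2}\log n$$
*samples suffice to identify the model to error $\varepsilon$ with probability $1-1/k$. Up to a factor polylogarithmic in $1/(\varepsilon p_{\min})$, the runtime after computing the empirical moments is $n\,k^{O(\log(1/\alpha))}$ in case (a) and $n\,k^{O(\log\log k)}$ in case (b).*

### 3.2. Annotated steps of the algorithm

- **Line 2** uses the ellipsoid method (Lemma 14). Lemma 12 shows that $\mathcal K$ contains a certificate $Q^*$.
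- **Line 3** is Lemma 13. The list contains a good approximation of every component, and possibly many spurious points.
- **Lines 4–5** remove the spurious points. Their analysis uses $Q^*$ a second time.
- **Line 6** makes the error linear in the noise, which gives the dependence $\varepsilon^{-2}$. It relies on Theorem 8(a).

## 4. The condition number bound

In this section $\theta_1,\dots,\theta_K$ are independent random points, with $Kd\le D/20$. Write $A_j=A(\theta_j)$ and $\mathbf A=[A_1,\dots,A_K]$. For $G\subseteq[K]$, let $A_G$ consist of the blocks indexed by $G$. Define
$$V_j(t)=\{\phi:\operatorname{dist}(\phi,\theta_l)\ge t\text{ for all }l\ne j\},\qquad\Delta^2=2K/D+\sqrt\eta .$$

Let $\Pi^{(j)}$ be the orthogonal projection onto the range of $A_{[K]\setminus\{j\}}$. Suppose $\mathbf A$ has full column rank. For $l\ne j$, let $v_l^{(j)}$ be the vector in that range that has inner product $1$ with $u(\theta_l)$ and $0$ with all other columns of $A_{[K]\setminus\{j\}}$.

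**Theorem 8.** *With probability at least $1-D^{-7}$, the following hold.*

(a) *The points have pairwise distances at least $10R$, and $\sigma_{\min}(\mathbf A)\ge(2n^3)^{-1/2}$.*

(b) *For all $j$ and all $\phi,\psi\in V_j(2R)$,*
$$\Big\|A(\phi)^{\mathsf T}\Big(\Pi^{(j)}-\tfrac{(K-1)d}{D}I\Big)A(\psi)\Big\|\le2\eta .$$

(c) *For all $j$, all $\phi\in V_j(3R)$ and all $y\in\operatorname{span}\{u_S(\phi):|S|\le2\}$,*
$$\sum_{l\ne j}\langle v_l^{(j)},y\rangle^2\le\Delta^2\|y\|^2 .$$

The bound in (c) involves $K/D$, although $\mathbf A$ has $K(n+1)$ columns. This is what gives the sharp coefficient of $\lg\lg k$ in Corollary 7.

The theorem follows from two lemmas.

**Lemma 9.** *For each $t\le K$, let $\bar A_t$ consist of $d_t$ columns of $A_t$, in positions fixed in advance. Let $\Pi$ project onto the span of all these columns, and put $\lambda=\sum_td_t/D$. With probability at least $1-2D^{-10}$,*
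$$\|A(\phi)^{\mathsf T}(\Pi-\lambda I)A(\psi)\|\le2\eta$$
*for all $\phi,\psi$ at distance at least $2R$ from every $\theta_t$.*

**Lemma 10.** *Let $N$ be a fixed orthogonal projection, and let $G\subseteq[K]$ satisfy $|G|d\le D/n^3$. Let $W$ be obtained from $A_G^{\mathsf T}NA_G$ by setting its diagonal $d\times d$ blocks to zero. Then $\|W\|\le1/4$ with probability at least $1-D^{-8}$.*

*Proof of Lemma 9.* Let $\Pi_t$ and $\lambda_t$ be the corresponding objects for the first $t$ points, and put $Z_t=\Pi_t-\lambda_tI$. Then $\|Z_t\|\le1$ and $\lambda_t\le1/20$.

Choose a net of $e^{O(n^2)}$ unit tangent vectors, each with a base point. We require that every unit tangent vector at any $\phi$ be within $\eta/2$ of a net vector whose base point is within distance $1$ of $\phi$. A net vector is *alive at time $t$* if its base point is at distance at least $R$ from $\theta_1,\dots,\theta_t$. We will show, for all $t$, that
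$$|y^{\mathsf T}Z_ty'|\le\eta\quad\text{for all net vectors }y,y'\text{ alive at time }t.\tag{8}$$
If (8) holds, then it holds with bound $2\eta$ when one or both of $y,y'$ are replaced by arbitrary unit tangent vectors at points $2R$-far from $\theta_1,\dots,\theta_t$. So the case $t=K$ proves the lemma.

*Two martingales.* Fix net vectors $y,y'$, and put
$$g_t=\bar A_t^{\mathsf T}(I-\Pi_{t-1})y,\qquad g_t'=\bar A_t^{\mathsf T}(I-\Pi_{t-1})y'.$$
Let $\chi_t$ be the indicator that both have norm at most $3\eta$, and define
$$Y_t=\chi_t\frac{\langle g_t,g_t'\rangle}{1-\lambda_{t-1}},\qquad Y_t'=\chi_t\|g_t\|\|g_t'\| .$$
Write $\mathbb E_t$ for expectation conditional on $\theta_1,\dots,\theta_{t-1}$. Lemma 3(a) and (5) give
$$\mathbb E_t\langle g_t,g_t'\rangle=\frac{d_t}{D}\,y^{\mathsf T}(I-\Pi_{t-1})y',\qquad\mathbb E_t\|g_t\|^2\le\frac{d_t}D,\qquad\mathbb E_t\|g_t\|^4\le\frac{\eta^4}D,$$
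and likewise for $g_t'$. In particular $\mathbb E_t(1-\chi_t)\|g_t\|\|g_t'\|\le2\eta^2/(9D)$. Since $I-\Pi_{t-1}=(1-\lambda_{t-1})I-Z_{t-1}$, we obtain
$$\Big|\mathbb E_tY_t-\frac{d_t}D\langle y,y'\rangle\Big|\le\frac{2d_t}D|y^{\mathsf T}Z_{t-1}y'|+\frac{\eta^2}D,\qquad\mathbb E_tY_t'\le\frac{d_t}D.\tag{9}$$

The martingales $\sum(Y_t-\mathbb E_tY_t)$ and $\sum(Y_t'-\mathbb E_tY_t')$ have increments bounded by $20\eta^2$ and total conditional variance at most $\eta^4$. By Lemma 4(a), they stay within $\eta/10$ of zero except with probability $\exp(-\Omega(1/\eta))$. This is doubly exponentially small in $n$, so we can take a union bound over all pairs $y,y'$. Assume that all these events hold, together with the event of Lemma 3(c).

*Induction.* Statement (8) is trivial at time $0$. Suppose it holds before time $t_0$. Let $y,y'$ be alive at time $t_0$, and let $t\le t_0$. The point $\theta_t$ is far from the earlier points, so
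$$M_t:=\bar A_t^{\mathsf T}(I-\Pi_{t-1})\bar A_t$$
is within $2\eta$ of $(1-\lambda_{t-1})I$. Hence $M_t$ is invertible, and $M_t^{-1}$ is within $3\eta$ of $(1-\lambda_{t-1})^{-1}I$.

By (5) and the induction hypothesis,
$$\|g_t\|\le\|\bar A_t^{\mathsf T}y\|+\|\bar A_t^{\mathsf T}Z_{t-1}y\|\le3\eta .$$
The same bound holds for $g_t'$, so $\chi_t=1$.

The difference $\Pi_t-\Pi_{t-1}$ is the projection onto the range of $(I-\Pi_{t-1})\bar A_t$. Therefore
$$y^{\mathsf T}(\Pi_t-\Pi_{t-1})y'=g_t^{\mathsf T}M_t^{-1}g_t',$$
which is within $3\eta Y_t'$ of $Y_t$. Summing over $t\le t_0$ and using (9),
$$|y^{\mathsf T}Z_{t_0}y'|\le\frac\eta{10}+2\lambda\eta+\eta^2+3\eta\Big(\lambda+\frac\eta{10}\Big)\le\eta.\qquad∎$$

*Proof of Lemma 10.* This is a decoupling argument of the kind used in [20]. Fix $H\subseteq G$. We bound $\|A_H^{\mathsf T}NA_{G\setminus H}\|$ in four steps, using $\mathbb EA_jA_j^{\mathsf T}=\frac dDI$.

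1. Lemma 4(b), applied to the matrices $A_jA_j^{\mathsf T}$ for $j\in H$, gives $\|A_H\|^2\le13n$.
2. Fix $q$ with $\beta_q\le2^{-14}$. For $j\ne l$, Lemma 3(a) shows that a given entry of $A_j^{\mathsf T}NA_l$ exceeds $n^{-4}$ in absolute value with probability at most $n^{4q}D^{-14}$. So, except with probability $D^{-11}$, all these blocks have norm at most $n^{-2}$.
3. For each $l\in G\setminus H$, condition on $\theta_l$. Apply Lemma 4(b) to the matrices $A_l^{\mathsf T}NA_jA_j^{\mathsf T}NA_l$ for $j\in H$, replacing by zero any whose norm exceeds $n^{-4}$. Together with step 2, this gives $\|A_H^{\mathsf T}NA_l\|^2\le18n^{-3}$.
4. Condition on the points in $H$. Apply Lemma 4(b) to the matrices $A_H^{\mathsf T}NA_lA_l^{\mathsf T}NA_H$ for $l\in G\setminus H$, replacing by zero any whose norm exceeds $18n^{-3}$. Together with steps 1 and 3, this gives
$$\|A_H^{\mathsf T}NA_{G\setminus H}\|^2\le6\cdot13n\cdot n^{-3}+12n\cdot18n^{-3}\le32^{-2}.$$

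The total failure probability is at most $(|G|+3)D^{-11}\le D^{-10}$.

Now let $H$ be a uniformly random subset of $G$, and let $W^H$ retain only the blocks of $W$ in $H\times(G\setminus H)$. Then $W=4\,\mathbb E_HW^H$, and always $\|W^H\|\le\|A_G\|^2\le D$. So $\|W\|>1/4$ implies $\Pr_H(\|W^H\|>1/32)\ge1/(32D)$. By Markov's inequality, this has probability at most $32D\cdot D^{-10}\le D^{-8}$. ∎

*Proof of Theorem 8.* Partition $[K]$ into at most $n^3$ groups of size at most $\lceil K/n^3\rceil$. Each group satisfies $|G|d\le D/n^3$. For each $j$ and each group $G$, apply Lemma 9 to the following families of columns:

- those of $A_{[K]\setminus G}$, whose projection we call $I-N_G$;
- those of $A_{[K]\setminus\{j\}}$, whose projection is $\Pi^{(j)}$;
- those of $A_{[K]\setminus\{j\}}$ other than the $u(\theta_l)$ with $l\in G$, whose projection we call $\Pi^{(j,G)}$.

Also apply Lemma 10 to each group $G$ with the projection $N_G$, which is independent of the points in $G$. All these conclusions, and that of Lemma 3(c), hold with probability at least $1-D^{-7}$. Part (b) is immediate.

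The diagonal blocks of $A_G^{\mathsf T}N_GA_G$ are at least $(\frac{19}{20}-2\eta)I$, and the rest of the matrix has norm at most $1/4$. So for every coefficient vector $x$, with $x_G$ its part in the blocks of $G$,
$$\|\mathbf Ax\|^2\ge\|N_GA_Gx_G\|^2\ge\tfrac12\|x_G\|^2.\tag{10}$$
Summing over the groups gives (a).

For (c), fix $G$. Let $P=\Pi^{(j)}-\Pi^{(j,G)}$, which is an orthogonal projection. Write $Py=\mathbf Ax$, with $x$ vanishing on block $j$. For $l\in G\setminus\{j\}$, the vector $v_l^{(j)}$ lies in the range of $P$. Hence $\langle v_l^{(j)},y\rangle=\langle v_l^{(j)},Py\rangle$, and this is the coefficient of $u(\theta_l)$ in $x$. By (10),
$$\sum_{l\in G\setminus\{j\}}\langle v_l^{(j)},y\rangle^2\le2\|Py\|^2=2\,y^{\mathsf T}Py .$$

There are at most $n^2$ vectors $u_S(\phi)$ with $|S|\le2$, and each equals $u(\phi')$ for some $\phi'\in V_j(2R)$. By Lemma 9, the entries of $P-\frac{|G\setminus\{j\}|}{D}I$ with respect to these vectors are at most $4\eta$ in absolute value. Thus
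$$y^{\mathsf T}Py\le\big(|G|/D+4n^2\eta\big)\|y\|^2 .$$
Summing over the groups gives the bound $(2K/D+8n^5\eta)\|y\|^2\le\Delta^2\|y\|^2$. ∎

## 5. Analysis of the algorithm

### 5.1. The certificate

Keep the setting of Section 4, and let $\omega_1,\dots,\omega_K$ be independent uniform signs. Let $e_0=(1,0,\dots,0)\in\mathbb R^d$. When $\mathbf A$ has full column rank, let $Q^*$ be the unique vector in its range with $A_j^{\mathsf T}Q^*=\omega_je_0$ for all $j$. Thus $f_{Q^*}$ has value $\omega_j$ and gradient zero at $\theta_j$.

**Lemma 11.** *Let $\tau=C_1\Delta\sqrt{n\ln n}$ for a suitable constant $C_1$. With probability at least $1-D^{-6}$, the conclusions of Theorem 8 hold, and for every $j$ the function $e_j=f_{Q^*-\omega_ju(\theta_j)}$ satisfies*
$$|e_j|\le\tau,\qquad\|\nabla^2e_j\|\le\tau\qquad\text{on }V_j(4R).$$

*Proof.* Condition on points that satisfy Theorem 8. Put $Q^{(j)}=\sum_{l\ne j}\omega_lv_l^{(j)}$ and $f_j=f_{Q^{(j)}}$. For $y$ as in Theorem 8(c), Hoeffding's inequality gives
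$$\Pr\big(|\langle Q^{(j)},y\rangle|>t\Delta\|y\|\big)\le2e^{-t^2/2}.\tag{11}$$
We apply this on two nets, both taken modulo $2\pi$. The constants are chosen so that the total failure probability, over all $j$, is at most $D^{-7}$.

*A fine net.* By Theorem 8(a), $\|Q^{(j)}\|\le\sqrt{2n^3K}\le D$, so $f_j$ is $D$-Lipschitz. Since $\Delta\ge\eta^{1/4}$, the set $V_j(3R)$ has a $(\Delta/D)$-net of size $e^{O(n^2)}$. Taking $t=O(n)$ in (11) gives $|f_j|=O(n\Delta)$ on $V_j(3R)$. Partial derivatives of $f_j$ are values of $f_j$ at shifted points. So those of order at most three are $O(n\Delta)$ within distance $1$ of $V_j(4R)$.

*A coarse net.* Let $\phi$ range over an $n^{-3}$-net of $V_j(4R)$, and let $z$ range over a $\frac14$-net of the unit sphere of $\mathbb R^n$. There are $e^{O(n\ln n)}$ pairs. Apply (11) with $t=O(\sqrt{n\ln n})$ to $u(\phi)$, $\partial_zu(\phi)$ and $\partial_z^2u(\phi)$. This gives
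$$|f_j|,\ \|\nabla f_j\|,\ \|\nabla^2f_j\|=O\big(\Delta\sqrt{n\ln n}\big)\tag{12}$$
on the net. Moving by $n^{-3}$ changes each quantity by at most $n^{-3}\cdot n^{3/2}\cdot O(n\Delta)$. So (12) holds on all of $V_j(4R)$.

*Restoring the $j$-th point.* Put $N=I-\Pi^{(j)}$, $M=A_j^{\mathsf T}NA_j$ and $x=A_j^{\mathsf T}Q^{(j)}$. Then
$$Q^*=Q^{(j)}+NA_jM^{-1}(\omega_je_0-x),$$
because the right side lies in the range of $\mathbf A$ and satisfies the defining equations. Since $x=(f_j(\theta_j),\nabla f_j(\theta_j))$, the bound (12) applies to $\|x\|$.

Let $\phi\in V_j(4R)$, and let $y$ be $u(\phi)$ or $\partial_z^2u(\phi)$ for a unit vector $z$. Expand $y$ in the vectors $u_S(\phi)$, and apply Theorem 8(b) to each term and to $M$. This gives $\|M^{-1}A_j^{\mathsf T}Ny-A_j^{\mathsf T}y\|=O(n\eta)$. Hence
$$\langle Q^*-\omega_ju(\theta_j),y\rangle=\langle Q^{(j)},y\rangle-\langle x,A_j^{\mathsf T}y\rangle+O\big(n\eta(1+\|x\|)\big)=O\big(\Delta\sqrt{n\ln n}\big).\qquad∎$$

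The true components all need the sign $+1$. We arrange this by adding fictitious components, which appear only in the analysis.

**Lemma 12.** *Under the hypotheses of Theorem 6, with probability at least $1-1/D$, the true points $\theta_1,\dots,\theta_k$ extend to a family $\Theta=\{\theta_1,\dots,\theta_K\}\subset\Omega$, with $K\le D$, that satisfies Theorem 8(a). Moreover, there is a $Q^*\in\mathcal K$ with $f_{Q^*}(\theta_j)=1$ for $j\le k$, and*
$$|f_{Q^*}(\phi)|\le1-\tfrac14\min\{1,\operatorname{dist}(\phi,\Theta)^2\}\quad\text{for all }\phi.\tag{13}$$

*Proof.* Generate the columns of $\mathbf m$ by rejection sampling from an infinite sequence of independent random points with independent uniform signs. At each step, let $\varphi\le B$ be the conditional density of the next column given those already accepted. Reject the current point if its sign is $-1$, and otherwise accept it with probability $\varphi/B$.

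The accepted points have the correct joint law, and each trial succeeds with conditional probability $1/(2B)$. Let $K=\lceil16Bk\rceil$. By a Chernoff bound, the first $K$ trials produce all $k$ columns except with probability $e^{-3k}\le D^{-4}$.

We have $K/D\le17\cdot2^{-s}$. So if $C$ is large, then $Kd\le D/20$ and $\tau\le1/50$. Apply Lemma 11 to the first $K$ signed points, and renumber them so that the accepted ones come first. Then $f_{Q^*}(\theta_j)=1$ for $j\le k$.

*The bound (13).* Given $\phi$, let $\theta_j$ be a nearest point of $\Theta$, at distance $t$. Then $\phi\in V_j(5R)$.

If $t\ge1$, then (4) gives $|f_{Q^*}(\phi)|\le e^{-1/2}+\tau\le3/4$.

If $t<1$, we may assume by periodicity that $\|\phi-\theta_j\|=t$. The function $e_j$ and its gradient vanish at $\theta_j$. Hence $|f_{Q^*}(\phi)|\le e^{-t^2/2}+\tau t^2/2\le1-t^2/4$.

*The constraints (6).* For small slack, (3) gives $\partial_z^2f_{Q^*}+4f_{Q^*}\le\sqrt{11}+5\tau\le7/2$ for every unit $z$.

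For large slack, $n^{2/3}\le s\le n$ implies $\tau\le2^{-cs}$ for a constant $c>0$. Take $c_1\le\min\{\delta/3,\ c^2/4,\ 1/2\}$. Then $\frac\pi2\sqrt r\le R$, so $\phi+\frac\pi2\mathbf 1_S\in V_j(4R)$ whenever $|S|\le r$. The binary entropy function is at most $2\sqrt x$, so the number of such sets $S$ is at most $2^{2\sqrt{nr}}\le2^{cs}$. Therefore
$$\|P_\phi Q^*\|\le1+\tau\,2^{cs/2}\le1+2^{-cs/2}\le1+\kappa.\qquad∎$$

The rest of the analysis is deterministic.

### 5.2. Optimizing over $\mathcal K$

**Lemma 13.** *Given $Q\in\mathcal K_0$ and $\xi\in(0,1)$, one can compute in time $|\Gamma|D^{O(1)}\log(2/\xi)$ a list of at most $|\Gamma|$ points with the following property. For every $\psi\in[-\pi,\pi]^n$ with $f_Q(\psi)\ge1-\kappa$, the list contains a point $\psi'$ with*
$$f_Q(\psi')\ge f_Q(\psi)+\tfrac1{16}\|\psi'-\psi\|^2-\xi.\tag{14}$$

*Proof.* Write $f=f_Q$. Every $\psi\in[-\pi,\pi]^n$ has the form $\phi+x$ with $\phi\in\Gamma$ and $\|x\|_\infty\le h/2$. Then
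$$u(\psi)=\sum_Sc_S(x)\,u_S(\phi),\qquad c_S(x)=\prod_{i\in S}\sin x_i\prod_{i\notin S}\cos x_i.\tag{15}$$

We will show that $|f|\le2$ everywhere. All partial derivatives of $f$ are then bounded by $2$. So across a cube of side $2n^{-4}$, the function $f$ varies by at most $4n^{-3}$, and $\nabla^2f$ varies by at most $4n^{-2}$.

We will also compute, from $\phi$ and $Q$ alone, a cube of side $2n^{-4}$ with this property: if $f(\psi)\ge1-\kappa$, then the cube contains $\psi$, and $\nabla^2f\preceq-\frac14I$ throughout the cube.

*Small slack.* By (7) and (15), $|f|\le(1+h)^n\le2$. Take the cube centered at $\phi$, which contains $\psi$. If $f(\psi)\ge1-\kappa$, then $f(\phi)\ge1-5n^{-3}$, and (6) gives $\nabla^2f(\phi)\preceq-\frac13I$. The property follows.

*Large slack.* Put $v=P_\phi Q$. For $|S|>r$, the coefficient $c_S$ and its second partial derivatives are at most $h^{|S|-2}$ in absolute value. By (7), the values of $f$ and $f_v$ at $\psi$, and likewise their second partial derivatives, differ by at most
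$$\sum_{t>r}\binom nth^{t-2}\le h^{-2}\sum_{t>r}\Big(\frac{enh}r\Big)^t\le h^{-2}2^{-r}\le\kappa .$$
Here we used $h\le\pi r/(20n)$, $1/h=O(n)$ and $r=\Omega(n^{1/3})$. Since $\|v\|\le1+\kappa$, we get $|f|\le1+2\kappa$.

Suppose $f(\psi)\ge1-\kappa$. Then $\langle v,u(\psi)\rangle\ge1-2\kappa$, and so
$$\|v-u(\psi)\|^2\le(1+\kappa)^2+1-2(1-2\kappa)\le7\kappa.\tag{16}$$
Thus $v$ reveals $u(\psi)$, even though $u(\phi)$ itself may be nearly orthogonal to $u(\psi)$.

To read off $\psi$, let $\Sigma_i$ be the orthogonal map that exchanges $u_S(\phi)$ and $u_{S\cup\{i\}}(\phi)$ for all $S\not\ni i$. By (15), $\langle u(\psi),\Sigma_iu(\psi)\rangle=\sin2x_i$, and $|2x_i|\le\pi/20$. So by (16),
$$\hat\phi_i=\phi_i+\tfrac12\arcsin\langle v,\Sigma_iv\rangle$$
is within $O(n^{-10})$ of $\psi_i$. Take the cube centered at $\hat\phi$, and skip $\phi$ if $\hat\phi$ is undefined.

Also by (16), $\partial_i\partial_{i'}f(\psi)$ is within $O(n^{-10})$ of $\langle u(\psi),\partial_i\partial_{i'}u(\psi)\rangle$. The latter is $-1$ if $i=i'$ and $0$ otherwise. Hence $\nabla^2f(\psi)\preceq-\frac12I$, and the property follows.

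*The list.* On each cube, run $O(n\log(n/\xi))$ steps of projected gradient ascent with step size $1/(2n)$, and record the final point. On the cube associated with $\psi$ we have $-2nI\preceq\nabla^2f\preceq-\frac14I$. So each step contracts the distance to the maximizer $\psi^*$ by a factor $1-1/(8n)$, and the final point $\psi'$ is within $\xi/(4n)$ of $\psi^*$. Strong concavity gives $f(\psi^*)\ge f(\psi)+\frac18\|\psi^*-\psi\|^2$, and (14) follows. ∎

**Lemma 14.** *Given $\tilde T$ with $\|\tilde T\|\le D^{O(1)}$ and $\xi\in(0,1)$, one can find $\hat Q\in\mathcal K$ with $\langle\hat Q,\tilde T\rangle\ge\max_{Q\in\mathcal K}\langle Q,\tilde T\rangle-\xi$, in time polynomial in $|\Gamma|$, $D$ and $\log(2/\xi)$.*

*Proof.* We give a weak separation oracle for $\mathcal K$ with any accuracy $\xi'$. Given $Q$, first check the constraints that define $\mathcal K_0$. A violated constraint yields a separating hyperplane.

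If $Q\in\mathcal K_0$, compute the list of Lemma 13 with accuracy $\xi'$. If $f_Q(\psi')>1$ for a listed point, then $u(\psi')$ separates $Q$ from $\mathcal K$. Otherwise (14) gives $f_Q\le1+\xi'$ everywhere. In that case $Q/(1+\xi')\in\mathcal K$, so $Q$ is within $\xi'\sqrt D$ of $\mathcal K$.

For a convex body in a ball of known radius, the ellipsoid method reduces weak optimization to weak separation. It runs in time polynomial in the dimension and in the logarithms of the radius and the inverse accuracy [14, Chapter 4]. Our body lies in the ball of radius $\sqrt D$. It also contains the unit ball, so a slight rescaling makes the output exactly feasible. ∎

### 5.3. Recovering the model

*Proof of Theorem 6.* Assume the conclusion of Lemma 12, which concerns $\mathbf m$ alone. Write $x\lesssim y$ if $x\le(D/p_{\min})^{O(1)}y$, with an exponent that does not depend on $C_2$ or $C$. We take $C_2$ large compared with all such exponents. We then take $C$ so large that, by (2),
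$$\|\tilde T-T\|\le\varepsilon\rho^8 .$$

*Lines 2–3.* Both $Q^*$ and $\hat Q$ lie in $\mathcal K$. So by (1) and (7),
$$\sum_{j\le k}w_j\big(1-f_{\hat Q}(\theta_j)\big)=\langle Q^*-\hat Q,T\rangle\le\rho^8+2\sqrt D\,\rho^8 .$$
Every term is nonnegative, so $1-f_{\hat Q}(\theta_j)\lesssim\rho^8$. In particular $f_{\hat Q}(\theta_j)\ge1-\kappa$. By (14) and $f_{\hat Q}\le1$, the list contains a point $\psi_j$ with $\|\psi_j-\theta_j\|\lesssim\rho^4$. Projecting onto $\Omega$ preserves this bound.

*Line 4.* Putting mass $w_j$ on each $\psi_j$ is feasible. So the optimal $c$ satisfies $\sum c_\psi\le\sum w_j=\langle Q^*,T\rangle$, and hence
$$\sum_\psi c_\psi\big(1-f_{Q^*}(\psi)\big)\le\Big\langle Q^*,\,T-\sum_\psi c_\psi u(\psi)\Big\rangle\lesssim\rho^3 .$$
The same estimate holds if the linear program is solved only to additive accuracy $\rho^3$. By (13), the total mass at distance more than $\rho$ from $\Theta$ is $\lesssim\rho$.

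The sides of $\Omega$ are shorter than $\pi$ by a constant. So, within $\Omega$, a distance of at most $\rho$ coincides with the Euclidean distance. For $j\le K$, let $c^{(j)}$ be the mass within $\rho$ of $\theta_j$, and put $w_j=0$ for $j>k$. Then
$$\Big\|\sum_{j\le K}(c^{(j)}-w_j)u(\theta_j)\Big\|\lesssim\rho .$$
Theorem 8(a) now gives $\sum_{j\le K}|c^{(j)}-w_j|\lesssim\rho$. Thus the $\rho$-ball around each true point carries the correct weight up to an error $\lesssim\rho$. The total mass outside these $k$ balls is $\lesssim\rho$.

*Line 5.* It follows that each $\psi_j$ is heavy, and that every heavy point is within $3\rho$ of a true point. The true points are $10R$ apart, so exactly one heavy point is chosen for each. After relabeling, $\|x_0-x^*\|\lesssim\rho$, where $x^*=(w_j,\theta_j)_{j\le k}$.

*Lines 6–7.* The Jacobian of $F$ at $x^*$ has columns $u(\theta_j)$ and $w_ju_{\{i\}}(\theta_j)$. Its least singular value is therefore at least $p_{\min}(2n^3)^{-1/2}$. On the unit ball around $x^*$, the Jacobian has Lipschitz constant $\lesssim1$. Hence $J_0$ has full column rank and $\|J_0^+\|\lesssim1$.

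If $\|x-x^*\|\le\sqrt\rho$, the next iterate $x'$ satisfies
$$x'-x^*=J_0^+\big[J_0(x-x^*)-F(x)+F(x^*)\big]+J_0^+(\tilde T-T).$$
The bracket has norm $\lesssim\sqrt\rho\,\|x-x^*\|$. So
$$\|x'-x^*\|\le\tfrac12\|x-x^*\|+\|J_0^+\|\,\varepsilon\rho^8 .$$
The iterates therefore stay in this ball, and the final error is $\lesssim\varepsilon\rho$. The map in line 7 has Lipschitz constant $\lesssim1$ near $x^*$, so the output is within $\varepsilon$ of the true model.

Every line takes time polynomial in $|\Gamma|$, $D$ and $\log\frac{4}{\varepsilon p_{\min}}$. Both $|\Gamma|$ and $D$ are at most $(2n/s)^{O(n)}$. ∎

*Proof of Corollary 7.* Apply Theorem 6 to the first $n_0$ rows, with $B=1$. In case (a), $s\ge\alpha\lg k$, so $(2n_0/s)^{O(n_0)}=k^{O(\log(1/\alpha))}$. In case (b), $2^s\ge2^{C'}\lg k\cdot\lg\lg k\ge Cn_0\lg n_0$ when $C'$ is large, and $(2n_0/s)^{O(n_0)}=k^{O(\log\log k)}$.

For $i>n_0$, apply the transformation (2) to the moments indexed by $S\cup\{i\}$, for $S\subseteq[n_0]$. The result is $\sum_j\mathbf m_{ij}\,w_ju(\theta_j)$. The matrix with columns $w_ju(\theta_j)$ has least singular value at least $p_{\min}(2n_0^3)^{-1/2}$. If we run Algorithm 1 with accuracy $\varepsilon(p_{\min}/k)^{O(1)}$, least squares against the estimated matrix recovers row $i$ to error $\varepsilon$.

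In all we need at most $n2^{n_0}$ moments, each to accuracy $\varepsilon(p_{\min}/k)^{O(1)}$. Hoeffding's inequality and a union bound give the stated sample size. ∎

## 6. Lower bounds

The matching lower bound is the classical parameter count for latent class models (see [12]). We record the form that applies to typical models.

**Proposition 15.** *Suppose $2^n<k(n+1)$. Then every measurable set of models on which $\gamma$ is injective up to relabeling has Lebesgue measure zero.*

*Proof.* The polynomial map $\gamma$ takes a space of dimension $k(n+1)-1$ into an affine space of the smaller dimension $2^n-1$. Outside a null algebraic set, its Jacobian has locally constant rank. Near each interior point outside that set, there are therefore smooth coordinates in which $\gamma$ does not depend on the last coordinate.

A set as in the statement meets every line in that coordinate direction in at most $k!$ points. By Fubini's theorem it is null in each such chart, and countably many charts suffice. ∎

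The conclusion of Theorem 6, applied to exact statistics with $\varepsilon\to0$, implies this kind of injectivity. So for uniform $\nu$ it can hold with positive probability only if $2^n\ge k(n+1)$, which forces $n\ge\lg k+\lg\lg k$. The number of observables in Corollary 7(b) is thus optimal up to an additive $\lg\lg\lg k+O(1)$.

## 7. Discussion

Two quantitative gaps remain. The additive $\lg\lg\lg k$ comes only from the size $e^{O(n\ln n)}$ of the coarse net in Lemma 11. The conditioning in Theorem 8 already holds at $n=\lg k+\lg\lg k+O(1)$, and it would be interesting to know whether polynomially many samples suffice there. Also, our runtime is polynomial only when the slack is a constant fraction of $n$. We do not know whether polynomial time is possible at $n=(1+o(1))\lg k$.

The results are asymptotic. The constants in the proofs are very large, and when $2\lg k+1$ well-conditioned observables are available the algorithm of [13] is far more practical.

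Finally, our guarantee is for random models. It says that the algorithm finds the true model, and it does not assert that every $k$-component model with nearby statistics is close to it. The algorithm also needs the reference measure $\nu$, although Definition 1 tolerates some uncertainty. For example, take $\nu$ uniform, and let the entries be independent with unknown densities bounded by a constant $\varphi<2$. Then $B=\varphi^n$, and $(1+\alpha)\lg k/\lg(2/\varphi)$ observables suffice in polynomial time. It is open whether $(1+\alpha)\lg k$ suffice for a small random perturbation of an arbitrary matrix.
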